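\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Sequential Nature of Decentralized Learning\\ with Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ agents on a network each hold $m$ i.i.d.\ examples from a linearly separable distribution in $\R^d$. A linear classifier trained on the pooled data has test error $\tilde O(d/(Nm))$. We prove that, in high dimension, reaching this error takes $\tilde\Theta(N)$ rounds of communication on every connected network, including the complete graph. After $T\le N$ rounds the minimax error is $\tilde\Theta(d/(mT))$, which is what one gets by handing a single online learner from agent to agent. The lower bound holds for all protocols that output a linear classifier. It allows unlimited local computation and messages of any polynomial length, provided the local datasets are polynomially larger. It applies already at margin $\gamma=1/\sqrt{dN}$. We also determine how a larger margin helps: on networks of small diameter, the minimax error is the centralized one plus $\min\{d/T,\,1/(\gamma T)^2\}/m$, up to logarithmic factors.
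\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Consider $N$ agents on a connected graph. Each holds $m$ independent examples $x=ya$, where $a\in\R^d$ is a feature vector and $y\in\{\pm1\}$ is its label. The distribution $\Dc$ of $x$ is separable with margin $\gamma$. The agents exchange messages for $T$ rounds and then produce a vector $w$, which is judged by its test error
\[
\err(w):=\Pr_{x\sim\Dc}\big[\ip{w}{x}\le 0\big].
\]
A learner that sees all $n=Nm$ examples achieves error $\tilde O(\min\{d,\gamma^{-2}\}/n)$, and this is optimal. How many rounds does the network need in order to generalize equally well?

Taheri and Thrampoulidis \cite{TT} studied this question for decentralized gradient descent (DGD). Treating the margin and the graph as constants, they bounded the logistic test loss by $\tilde O(T^{-2/3}+1/n)$. They attributed the slower first term to consensus error, and proposed normalized and momentum variants that are much faster in experiments. Their work leaves open how much of the cost belongs to DGD and how much to decentralization itself.

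There are good reasons to hope that the inherent cost is small. All agents sample from one distribution, and one classifier fits all their data. With many examples each, they could do most of the work locally. For smooth convex objectives with condition number about $n$, variance reduction needs only about $\sqrt N$ rounds \cite{LLMY}. Moreover, the known multi-round lower bounds restrict the algorithm or split the data adversarially, so they do not exclude a protocol with a few rounds.

We show that the cost is as large as it can be. In the worst case, $T$ rounds of all-to-all communication are worth no more than the data of $T$ agents, up to logarithmic factors. A token that walks through the network collects that much.

\paragraph{Contributions.}
Our main result, Theorem \ref{thm:main} in Section \ref{sec:lower}, shows that every $T$-round protocol with linear output has worst-case error
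\[
\tilde\Omega\Big(\frac1m\min\Big\{\frac dT,\ \frac1{\gamma^2T^2}\Big\}\Big),
\]
for $T$ up to about $\min\{d^{1/3},\gamma^{-1/2}\}$ and polynomially large $m$. The data are i.i.d., and only the length of the messages is restricted. If the margin may be arbitrarily small, the bound $\tilde\Omega(d/(mT))$ holds for $T$ up to about $d$. In Section \ref{sec:alg} we match both terms, the first by a classical online learner and the second by averaging max-margin solutions. Section \ref{sec:minimax} draws the consequence: as the margin shrinks, the number of rounds needed for centralized accuracy grows from $\sqrt N$ to $N$.

\subsection{Further related works}

\paragraph{Decentralized learning.}
Generalization bounds for particular decentralized gradient methods appear in \cite{RR,TT,LeBars}. Centralized bounds for separable data appear in \cite{Shamir,SK}. Shamir and Srebro \cite{SS} asked how few rounds suffice for the centralized statistical rate. The round lower bounds in \cite{AS,Scaman,KAK} assume that iterates stay in the span of gradients or related vectors. Lee et al.\ \cite{LLMY} prove such a bound for randomly partitioned data. It is of order $\sqrt{\kappa/m}$ for condition number $\kappa$, and it concerns optimization error. Arjevani and Shamir \cite{AS} give an unrestricted bound for one round, and ask for unrestricted bounds for several rounds. Our bounds are of that kind. We know of no earlier result showing that the statistical rate requires a number of rounds linear in $N$, even for a restricted class of algorithms.

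\paragraph{Communication and linear classification.}
The information-theoretic bounds of \cite{DJWZ,BGMNW} count bits rather than rounds. Dagan and Feldman \cite{DF} show that some interaction is necessary when each agent has one example and sends few bits. For adversarially split data, protocols for halfspaces and linear programs are given in \cite{BBFM,DPSV,AKZ}, and \cite{AKZ} proves a trade-off between rounds and communication in fixed dimension. Boosting needs only logarithmically many rounds \cite{BBFM,DPSV}, but its output is not linear. In the matrix-vector oracle model, finding a separator takes $\tilde\Theta(\gamma^{-2/3})$ queries \cite{KS,KOS}.

\paragraph{Techniques.}
Our instances combine the chain constructions of convex optimization \cite{Nesterov} with pointer chasing \cite{NW}. Pointer chasing has been analyzed under random partitions \cite{CCM}, where each item has one owner. With i.i.d.\ data, each item is seen by a constant fraction of the agents, so their inputs overlap heavily. We handle this by showing that a transcript is insensitive to the deletion of items. The proof uses the cut-and-paste inequalities of \cite{BJKS,Jayram}.

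\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for total variation distance and $D\ge1$ for the diameter of the network. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd/\gamma)$.

\section{MAIN RESULTS}

We work under the following two assumptions.

\begin{ass}[Separable data]\label{ass:data}
There is a unit vector $w^\star$ such that $\|x\|\le1$ and $\ip{w^\star}{x}\ge\gamma>0$ almost surely under $\Dc$. The $n=Nm$ examples are drawn independently from $\Dc$.
\end{ass}

\begin{ass}[Protocols]\label{ass:protocol}
In each of $T\ge1$ rounds, every agent sends a $B$-bit string to each neighbor. Afterwards a designated agent outputs $w\in\R^d$. The messages and the output are arbitrary functions of the agent's examples, the messages it has received, and private and shared randomness.
\end{ass}

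Let $\err^\star_T$ be the infimum over protocols of the supremum of $\E[\err(w)]$ over distributions with margin $\gamma$.

Both lower bounds rest on one lemma. Arrange linear constraints in a chain of \emph{links}, where a link consists of many parallel paths of logarithmic length. Give each constraint probability $1/(4m)$. An agent then sees a constant fraction of the constraints, but is unlikely to see a whole path. Finally, hide the chain among many decoy pieces.

\begin{lemma}[Key lemma, informal version]\label{lem:informal}
A protocol whose messages are much shorter than the local datasets follows the hidden chain by at most one link per round. If there are $T+1$ links, then with constant probability its output is not positively correlated with the last vertex of the chain.
\end{lemma}

Appendix \ref{app:key} contains the formal statement and its proof.

\subsection{Lower bounds for all protocols}\label{sec:lower}

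\begin{theorem}[Test error after $T$ rounds]\label{thm:main}
Define
\[
\Lambda:=\min\Big\{\frac dT,\ \frac1{\gamma^2T^2}\Big\}.
\]
Suppose that $m\ge(NdB)^{32}$ and $\Lambda\ge C\,T^2\log^8m$. Then for every network and every protocol satisfying Assumption \ref{ass:protocol}, there is a distribution satisfying Assumption \ref{ass:data} for which
\[
\E[\err(w)]\ \ge\ \frac{c\,\Lambda}{m\log^5m}.
\]
\end{theorem}

If the margin is not prescribed, the range of $T$ is wider.

\begin{theorem}[Arbitrary separable data]\label{thm:nomargin}
Suppose that $m\ge(NdB)^{32}$ and $d\ge C\,T\log^2m$. Then for every network and every protocol satisfying Assumption \ref{ass:protocol}, there is a distribution with positive margin for which
\[
\E[\err(w)]\ \ge\ \frac{c\,d}{mT\log^2m}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

\begin{remark}[Where $d/T$ comes from]
Each link occupies about $d/T$ coordinates and has about $d/T$ paths. A classifier that has not found the end of the chain must break the chain somewhere. This costs about $d/T$ constraints of probability $1/(4m)$ each, which gives Theorem \ref{thm:nomargin}. In that construction, deviations double along every edge, so the margin is exponentially small.

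With a polynomial margin, a classifier can instead fade out along the chain, losing $1/T$ per link. To stop this, we use paths of every dyadic precision $1/K$ down to about $1/T$. A hashing device makes one path of precision $1/K$ cost about $K$ coordinates, where nearly orthogonal vectors would need $K^2$. A link can then afford $d/(TK)$ such paths. A drop of size $\Delta\gtrsim 1/T$ therefore costs about $\Delta\cdot d/T$ constraints, and fading out is as expensive as breaking the chain.
\end{remark}

\begin{remark}[Test loss]
The logistic and exponential test losses are at least $\err(w)\log2$. Hence both theorems also bound the test loss studied in \cite{TT}. They apply to finite-precision implementations of DGD, gradient tracking, the accelerated methods of \cite{TT}, local SGD and Newton-type methods.
\end{remark}

\begin{remark}[On the hypotheses]
We have not optimized the exponent $32$. Some condition of this type is necessary, since agents with long enough messages can send their whole datasets. A limit on $T$ is necessary too. On the complete graph, Clarkson's algorithm fits the pooled data in $O(d\log n)$ rounds, exchanging polynomially many examples per round \cite{Clarkson,AKZ}.
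\end{remark}

\subsection{Algorithms that match the lower bound}\label{sec:alg}

The term $d/T$ is attained without any parallelism. A token walks through the network and carries the center-of-gravity learner, whose mistake bound is classical \cite{MT}.

\begin{proposition}[Relay]\label{prop:relay}
Let $B\ge Cd^2\log^2(2d/\gamma)$. On every connected network, some $T$-round protocol satisfies, under Assumption \ref{ass:data},
\[
\E[\err(w)]\ \le\ \frac{6\,d\log(4/\gamma)}{m\min\{T,N\}}.
\]
\end{proposition}

For the term $1/(\gamma T)^2$, we collect violated constraints as in Clarkson's algorithm \cite{Clarkson}, but stop early and average. Let $v$ be the output agent. Let $\tilde x$ denote $x$ rounded to a grid so that $\|\tilde x-x\|\le\gamma/4$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Averaged max-margin.}
Set $Q=\lfloor T/(2D)\rfloor+1$ and $s=\lceil CN\gamma^{-2}\log(2n)\rceil$. Let $Z$ consist of the rounded examples of $v$. For $t=1,\dots,Q$:
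\begin{enumerate}
\item Agent $v$ computes $z_t=\arg\min\{\|z\|:\ \ip{z}{\tilde x}\ge3\text{ for all }\tilde x\in Z\}$.
\item If $t<Q$, it sends a rounded vector $\tilde z_t$ with $\|\tilde z_t-z_t\|\le1/4$ down a shortest-path tree. Every agent reports $\tilde x$ for each of its examples with $\ip{\tilde z_t}{x}\le5/4$. The reports travel up the tree, at most $s$ per edge, and are added to $Z$.
\end{enumerate}
Output $w=\frac1Q\sum_{t=1}^Qz_t$.}}
\medskip

\begin{theorem}[Test error of Algorithm 1]\label{thm:alg}
Let $B\ge CNd\gamma^{-2}\log^2(2nd/\gamma)$. Under Assumption \ref{ass:data}, Algorithm 1 uses at most $T$ rounds and satisfies
\[
\E[\err(w)]\ \le\ C\Big(\frac{\min\{d,\gamma^{-2}\}}{n}+\frac{D^2}{\gamma^2mT^2}\Big)\log^3\frac{2n}\gamma .
\]
\end{theorem}

The proofs are in Appendix \ref{app:upper}.

\subsection{Minimax rates}\label{sec:minimax}

\begin{corollary}\label{cor:minimax}
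Suppose that the hypotheses of Theorem \ref{thm:main} hold and that $B\ge C(d^2+Nd\gamma^{-2})\log^2(2nd/\gamma)$.
\begin{enumerate}
\item[(a)] If $\gamma\le1/\sqrt{dT}$, then on every connected network
\[
\err^\star_T=\tilde\Theta\Big(\frac{d}{m\min\{T,N\}}\Big).
\]
\item[(b)] On every network of polylogarithmic diameter,
\[
\err^\star_T=\tilde\Theta\Big(\frac{\min\{d,\gamma^{-2}\}}{Nm}+\frac1m\min\Big\{\frac dT,\frac1{\gamma^2T^2}\Big\}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Rounds needed for centralized accuracy]
Suppose that $\min\{d,\gamma^{-2}\}\ge CN^3\log^8m$. The two terms in (b) are equal at
\[
T=\begin{cases}
\sqrt N&\text{if }\gamma^{-2}\le d,\\
\sqrt{N/(\gamma^2d)}&\text{if }d\le\gamma^{-2}\le dN,\\
N&\text{if }\gamma^{-2}\ge dN.
\end{cases}
\]
The condition on $\Lambda$ holds up to this value of $T$. So, up to logarithmic factors, this many rounds are necessary and sufficient for the centralized rate. By (a), the last case holds on every connected network: the complete graph is then no faster than a path. The margin $1/\sqrt{dN}$ is not extreme, as two random unit vectors have inner product about $1/\sqrt d$.
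\end{remark}

\begin{remark}[Three neurons remove the obstruction]
The restriction to linear outputs matters. With probability at least $1-1/n$, every training example is misclassified by at most one iterate of Algorithm 1 (Appendix \ref{app:alg}). As in Schapire's boosting \cite{Schapire}, the majority vote of $z_1,z_2,z_3$ then fits all the data. Such votes have VC dimension $O(d)$, so the test error is $\tilde O(d/n)$. On the complete graph, a network with three hidden threshold units thus reaches this error in four rounds. A linear model needs $\tilde\Omega(N)$ rounds, although it can fit the distribution perfectly.
\end{remark}

\section{CONCLUSIONS}

We determined, up to logarithmic factors, how many rounds a network needs to learn a linear classifier from high-dimensional separable data with centralized accuracy. Once the margin is below $1/\sqrt{dN}$, a sequential pass through the agents is minimax optimal on every topology. Our results do not cover two regimes. One is that of local datasets only slightly larger than the messages. The other is that of polynomial margin with $T$ beyond $\min\{d^{1/3},\gamma^{-1/2}\}$. Our matching protocols also transmit examples, and we do not know whether one parameter vector per message is enough for the rate $d/(mT)$.

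\appendix
\section*{APPENDIX}

Appendix \ref{app:key} proves the key lemma. Appendix \ref{app:lower} proves the lower bounds of Section \ref{sec:lower}. Appendix \ref{app:upper} proves the results of Sections \ref{sec:alg} and \ref{sec:minimax}. Appendix \ref{app:aux} states three published results used there.

\subsection*{Notation}
In Appendices \ref{app:key} and \ref{app:lower} we set
\[
L:=T+1,\qquad \ell:=\lceil\log_2m\rceil,\qquad X:=NdB,\qquad M:=X^{24}.
\]
A \emph{sign vector} of dimension $k$ is an element of $\{\pm k^{-1/2}\}^k$. One coordinate of $w$ is called $w_0$, and $e_0$ is the corresponding basis vector.

\section{Proof of Lemma \ref{lem:informal}}\label{app:key}

\subsection{Chains, copies and decoys}

A \emph{chain} is a multigraph $H$ with distinguished vertices $0,1,\dots,L$, called \emph{hubs}. Its edges are divided into $L$ links. Link $i$ consists of some loops at hub $i-1$ and of paths from hub $i-1$ to hub $i$, called \emph{strands}. Each strand has $2\ell$ edges and its own internal vertices. We identify $H$ with its edge set and write $E=|H|$.

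Every vertex has a finite set of possible \emph{labels}. Every edge has a rule that turns the labels of its endpoints into a point of the unit ball of $\R^d$. The labels of hub $L$ are the sign vectors of some dimension $k\le d$, and $y_L$ denotes a fixed block of $k$ coordinates of $w$.

A \emph{copy} of an edge set $\Gamma\subseteq H$ is obtained by drawing independent uniform labels for the vertices of $\Gamma$. It yields one point for each edge of $\Gamma$. An agent \emph{samples} a copy if it receives each of these points an independent $\mathrm{Poisson}(1/2)$ number of times. We call these numbers \emph{counts}.

For $1\le i\le L$, let $H_i^+$ consist of the last $\ell$ edges of every strand of link $i$, together with links $i+1,\dots,L$. Let $H_i^-=H\setminus H_i^+$ and $H_0^-=\emptyset$. Fix an order of the edges. Let $\Fc$ consist of all nonempty subpaths of strands and all nonempty initial segments of the sets $H_i^+$. Then $|\Fc|\le2E^2$. Every member of $\Fc$ has an edge whose removal leaves a member of $\Fc$ or the empty set. No member contains a loop at hub $0$.

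Draw one copy of $H$, called the \emph{planted} copy. Independently, draw $M$ copies of every $\Gamma\in\Fc$, called \emph{decoys}. Let $\Dc$ put mass $1/(4m)$ on the point of each edge of each copy, adding masses when points coincide, and put the remaining mass on $e_0$. Under the hypotheses below, the copies have at most $E+2E^3M\le3X^{30}\le m$ edges in total. Hence $e_0$ has mass at least $3/4$.

\begin{lemma}[Formal statement of Lemma \ref{lem:informal}]\label{lem:key}
Suppose that $d\ge10^6$, $L\le d$, $E\le d^2$ and $m\ge X^{32}$. Let $\xi_L$ be the planted label of hub $L$. Run any protocol satisfying Assumption \ref{ass:protocol} on examples from $\Dc$. With probability at least $0.11$ over the labels, the examples and the protocol, its output satisfies $\ip{y_L}{\xi_L}\le0$.
\end{lemma}

We assume these hypotheses for the rest of the section, and we fix the shared randomness. The \emph{transcript} is the list of all messages. If the agents' inputs are independent, then the probability of a transcript $\pi$ is a product with one factor per agent. That factor is the probability that the agent sends its messages in $\pi$ when it receives its incoming messages in $\pi$.

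\subsection{Three lemmas on transcripts}

The first lemma is a form of the inequalities in \cite{BJKS,Jayram}.

\begin{lemma}[Switching inputs]\label{lem:switch}
Suppose that inputs are independent and that each agent has an old and a new input law. Let $P$, $P_v$ and $P_{\rm all}$ be the transcript laws when, respectively, nobody, only $v$, and everybody uses the new law. Then
\[
\text{\rm(a)}\quad \TV(P,P_{\rm all})\le\sum_v\TV(P,P_v),
\qquad
\text{\rm(b)}\quad \TV(P,P_v)\le2\sqrt{\TV(P,P_{\rm all})}.
\]
\end{lemma}

\begin{proof}
(a) On the support of $P$, put $\rho_v=P_v/P$. The product form gives $P_{\rm all}/P=\prod_v\rho_v$. Therefore
\[
\TV(P,P_{\rm all})=\E_P\Big(1-\prod_v\rho_v\Big)_+\le\sum_v\E_P(1-\rho_v)_+=\sum_v\TV(P,P_v).
\]

(b) Write $P=pq$ and $P_{\rm all}=p'q'$, where $p,p'$ are the factors of $v$. Then $P_v=p'q$, and $pq'$ is also a probability law. Let $\mathrm{BC}(\mu,\nu)=\sum_\pi\sqrt{\mu(\pi)\nu(\pi)}\le1$. Since $q+q'\ge2\sqrt{qq'}$,
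\[
\mathrm{BC}(pq,p'q)+\mathrm{BC}(pq',p'q')\ge2\,\mathrm{BC}(pq,p'q').
\]
Thus $1-\mathrm{BC}(P,P_v)\le2(1-\mathrm{BC}(P,P_{\rm all}))$. Now use $1-\mathrm{BC}\le\TV\le\sqrt{2(1-\mathrm{BC})}$.
\end{proof}

The next two lemmas concern any protocol that takes multisets of points as inputs and has a transcript of at most $X^3$ bits. The number of rounds plays no role in them. Every agent samples all the decoys. All transcript laws are \emph{conditional on all labels}, which makes the inputs independent, and expectations are over the labels.

\begin{lemma}[One more copy goes unnoticed]\label{lem:decoy}
Give each agent an arbitrary fixed multiset in addition to its decoy sample. Draw one further copy of some $\Gamma\in\Fc$. Let $P$ be the transcript law when nobody samples this copy, and $P'$ the law when only agent $v$ does. Then $\E\,\TV(P,P')\le2X^{-4}$.
\end{lemma}

\begin{proof}
First let every agent sample the further copy. Choose an edge $e$ such that $\Gamma\setminus\{e\}$ is empty or in $\Fc$, and fix an agent $u$. There are now $M+1$ copies of $\Gamma$. Let $Y_1,\dots,Y_{M+1}$ be the counts of $u$ for the edge $e$ in these copies, the further copy being the last. These counts are independent given the labels. So the transcript $\Pi$ satisfies
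\[
\sum_{j}I(\Pi;Y_j\mid\text{labels})\le I(\Pi;Y_1,\dots,Y_{M+1}\mid\text{labels})\le X^3 .
\]
The copies are exchangeable, and an agent sees only the union of its samples. Hence all terms on the left are equal, and each is at most $X^{-21}$.

The event $Y_{M+1}=0$ has probability $\exp(-1/2)>1/2$. Conditioning on it is the same as withholding this point from $u$. The resulting transcript law therefore has expected KL divergence at most $2X^{-21}$ from the original one. By Pinsker's inequality, the expected total variation distance is at most $X^{-21/2}$. By Lemma \ref{lem:switch}(a), withholding the point from all agents costs at most $NX^{-21/2}$.

What remains is a further copy of $\Gamma\setminus\{e\}$, so we can repeat the argument. Removing the whole copy from all agents costs at most $ENX^{-21/2}\le X^{-8}$. Lemma \ref{lem:switch}(b) and Jensen's inequality complete the proof.
\end{proof}

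\begin{lemma}[One agent cannot cross a link]\label{lem:barrier}
Fix an agent $v$ and $1\le i\le L$. Let all other agents sample only the part $H_{i-1}^-$ of the planted copy. Let $P$ be the transcript law when $v$ samples the whole planted copy, and $P'$ the law when it samples only the part $H_i^-$. Then $\E\,\TV(P,P')\le12EX^{-4}$.
\end{lemma}

\begin{proof}
Draw the counts of $v$ for the whole planted copy, and call an edge \emph{missing} if its count is zero. Number the edges of each strand of link $i$ by $1,\dots,2\ell$. On each such strand, define two indices:
\begin{itemize}
\item $a$ is the first missing edge among $1,\dots,\ell$, or $\ell$ if there is none;
\item $b$ is the last missing edge among $\ell+1,\dots,2\ell$, or $\ell+1$ if there is none.
\end{itemize}
Except with probability $E2^{-\ell}\le E/m$, the edges $a$ and $b$ are missing on every strand. Transform the input of $v$ in seven steps, each applied to all strands of link $i$:
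\begin{enumerate}
\item delete the edges $a$ and $b$;
\item delete the edges $a+1,\dots,b-1$;
\item restore the edges $\ell+1,\dots,b-1$;
\item restore the edge $b$, so that $v$ again samples all of $H_i^+$;
\item delete $H_i^+$;
\item restore the edges $a+1,\dots,\ell$;
\item restore the edge $a$.
\end{enumerate}
The transcript law is $P$ at the start and $P'$ at the end. Each of steps 1, 4 and 7 changes the input with probability at most $E/m$.

Carry out steps 2, 3 and 6 one strand at a time. Condition on all the indices $a,b$. These are found by scanning inward from the ends of a strand, so the counts strictly between $a$ and $b$ are still independent Poisson variables. The subpath being deleted or restored shares no vertex with any other planted edge currently given to any agent. Condition also on all planted labels and planted counts outside this subpath. The rest of the planted data is then fixed, and the subpath, if nonempty, is a further copy of a member of $\Fc$. By Lemma \ref{lem:decoy} and the convexity of $\TV$, the change costs at most $2X^{-4}$.

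In step 5, the planted edges given to agents outside $H_i^+$ lie in earlier links, are loops at hub $i-1$, or precede $a\le\ell$ on their strand. None of them touches a vertex of $H_i^+$. The indices $a$ are determined by counts outside $H_i^+$. Condition on all planted labels and counts outside $H_i^+$, and apply Lemma \ref{lem:decoy} with $\Gamma=H_i^+$. This also costs at most $2X^{-4}$.

The total is at most $3E/m+2(3E+1)X^{-4}\le12EX^{-4}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\paragraph{Two reductions.}
Give each agent a $\mathrm{Poisson}(2m)$ number of examples. The agent orders them at random and runs the protocol on the first $m$, padding with $e_0$ if necessary. This changes the joint law of the labels and the output by at most $N\exp(-m/4)\le0.01$. Each agent now samples the planted copy and all the decoys. Its number of additional points $e_0$ is independent of everything else, and we treat it as private randomness.

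Next, add a round $L=T+1$. In it, the output agent announces a unit vector $\hat y$ within distance $1/(4\sqrt k)$ of $y_L/\|y_L\|$, taken from a fixed net of size at most $(9\sqrt k)^k$. If $y_L=0$, it announces any net point. The transcript has at most $N^2BT+4d^2\le X^3$ bits.

\paragraph{Exposure is unlikely.}
Fix the labels. Let $\Lc_{v,t}^\Gamma(\pi)$ be the factor of agent $v$ for rounds $1,\dots,t$ when it samples the decoys and the part $\Gamma$ of the planted copy. Set $\Lc^\Gamma_{v,0}=1$ and $\beta=1/(100N)$. For $1\le t\le L$, call the pair $(v,t)$ \emph{exposed} if
\[
\Lc_{v,t}^{H}(\pi)>(1+\beta)\,\Lc_{v,t}^{H_t^-}(\pi).
\]
We bound the probability that $(v,t)$ is exposed while no pair from an earlier round is. This event depends only on the labels, rounds $1,\dots,t-1$ and the messages of $v$ in round $t$. Define two laws for this partial transcript:
\[
P=\Lc_{v,t}^{H}\prod_{u\ne v}\Lc_{u,t-1}^{H_{t-1}^-},
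\qquad
P'=\Lc_{v,t}^{H_t^-}\prod_{u\ne v}\Lc_{u,t-1}^{H_{t-1}^-}.
\]
These are the laws in Lemma \ref{lem:barrier} with $i=t$. If no earlier pair is exposed, the true probability of $\pi$ is at most $(1+\beta)^NP(\pi)\le2P(\pi)$. If $(v,t)$ is exposed, then
\[
P(\pi)\le(1+1/\beta)\big(P(\pi)-P'(\pi)\big).
\]
The event therefore has probability at most $202N\cdot\E\,\TV(P,P')$. Summing over $v$ and $t$, the probability that any pair is exposed is at most
\[
NL\cdot202N\cdot12EX^{-4}\le2424/X\le0.01 .
\]

\paragraph{Conclusion.}
Consider the reference experiment in which all agents sample only the part $H_L^-$ of the planted copy, together with the decoys. For any labels, a full transcript with no exposed pair has true probability at most $(1+\beta)^N\le1.011$ times its reference probability.

No edge of $H_L^-$ touches hub $L$. So in the reference experiment, $\xi_L$ is independent of $\hat y$. The variable $S=\sqrt k\,\ip{\hat y}{\xi_L}$ is then symmetric, with $\E S^2=1$ and $\E S^4\le3$. The Paley--Zygmund inequality gives
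\[
\Pr\nolimits_{\rm ref}[S\le-1/4]\ge\frac12\cdot\frac{(15/16)^2}{3}>\frac17 .
\]
In the true experiment, $\Pr[S>-1/4]\le1.011\cdot\frac67+0.01\le0.88$. Finally, $S\le-1/4$ implies $\ip{y_L}{\xi_L}\le0$. Subtracting the $0.01$ lost in the first reduction proves the lemma. \qed

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

In both constructions, every vertex $a$ of the chain owns a block $y_a$ of variables. Its label includes a sign vector $\xi_a$ of the same dimension. The \emph{height} of $a$ is
\[
h_a:=\ip{y_a}{\xi_a}.
\]
All copies use the same blocks, each with its own labels. We specify the point of an edge by a strict affine inequality. After its constant term is multiplied by $w_0$, the inequality takes the form $\ip wx>0$. An output with $w_0\le0$ misclassifies $e_0$ and has error at least $3/4$. Any other output can be scaled so that $w_0=1$.

It is enough to check the hypotheses of Lemma \ref{lem:key} and two properties.
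\begin{enumerate}
\item[(i)] With probability at least $0.99$ over the labels, $\Dc$ has the required margin.
\item[(ii)] If $w_0=1$ and the planted height $h_L$ is at most $0$, then $w$ violates at least $J'$ planted edges, where $J'\le m$.
\end{enumerate}
Indeed, with probability at least $0.1$, the margin condition holds and the error is at least $J'/(4m)$. Some choice of labels then gives an admissible distribution with
\begin{equation}\label{eq:reduce}
\E[\err(w)]\ge\frac{J'}{40m}.
\end{equation}
For (i), note that the decoys carry at most $2m$ labels. By Hoeffding's inequality, independent uniform sign vectors of dimension $k$ satisfy
\begin{equation}\label{eq:hoeffding}
\Pr\big[|\ip\xi{\xi'}|>\tau\big]\le2\exp(-k\tau^2/2)\le2m^{-2}\qquad\text{whenever }k\tau^2\ge4\ell .
\end{equation}
We start with the simpler construction.

\subsection{Proof of Theorem \ref{thm:nomargin}}

Give each link $J=\lfloor c_1d/(T\ell^2)\rfloor$ strands, and give every block dimension $64\ell$. Let $\eps=4^{-\ell L}/2$ and $g_a=1-h_a$. A strand edge from $a$ to $a'$ carries the inequality
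\[
g_{a'}<2g_a+\eps .
\]
Hub $0$ has $J$ loops, each carrying $g_0<\eps$. There are no other loops. Dividing the inequalities by $3$ gives points in the unit ball.

The construction uses $O(\ell^2LJ)$ coordinates and $O(\ell LJ)$ edges. Both numbers are at most $d$ if $c_1$ is a small constant. If $C$ is large, then $J\ge1$ and Lemma \ref{lem:key} applies.

For (i), set $w_0=1$ and let each $y_a$ be the planted sign vector. Then $g_a=0$ throughout the planted copy. By \eqref{eq:hoeffding}, with probability at least $0.99$, every decoy vertex has $g_a\in[3/4,5/4]$. The decoys contain no loops. Thus all of the finitely many inequalities hold strictly.

For (ii), suppose that fewer than $J$ planted edges are violated. Then $g_0<\eps$, and every link has a strand with no violation. Each edge of such a strand gives $g_{a'}+\eps<2(g_a+\eps)$. Hence $g_L+\eps<4^{\ell L}\cdot2\eps=1$, so $h_L>0$. The theorem follows from \eqref{eq:reduce} with $J'=J$. \qed

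\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Parameters.}
Let $\bar K$ be the smallest power of two that is at least $400L$. The \emph{scales} are $K=1,2,4,\dots,\bar K$. Let $J$ be the largest power of two that is at most $c_1\Lambda/\ell^5$, where $c_1$ is a small constant. If $C$ is large in terms of $c_1$, the hypotheses of the theorem give
\begin{equation}\label{eq:J}
J\ge64\,\ell^3\bar K^2,\qquad d\ge10^6,\qquad L\le d,
\end{equation}
and there are at most $\ell$ scales.

\paragraph{The chain.}
For each scale $K$, every link has $J$ strands, divided into $J/K$ \emph{rows} of $K$ strands each. Each strand $s$ owns one further variable $\omega_s$. The blocks of hubs have dimension $J$, and all other blocks have dimension $64\ell^3$. Besides its sign vector, the label of hub $i-1$ \emph{selects} one strand $s(r)$ from each row $r$ of link $i$, uniformly and independently.

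The inequalities of link $i$ at scale $K$ are
\begin{align}
\omega_{s(r)}&>h_{i-1}-\frac2K&&\text{for each row $r$,}\label{eq:row}\\
\frac KJ\sum_{r}\omega_{s(r)}&<h_{i-1}+\frac4K&&\text{(sum over the rows of scale $K$),}\label{eq:avg}\\
\omega_s-h_{a'}&<\Big(1+\frac1\ell\Big)(\omega_s-h_a)+\frac1{\ell K}&&\text{for each edge $a\to a'$ of each strand $s$.}\label{eq:edge}
\end{align}
There is one exception. If the label of hub $i-1$ does not select $s$, then the first edge of $s$ carries the point $e_0$ in place of \eqref{eq:edge}. Each inequality \eqref{eq:row} or \eqref{eq:avg} is carried by $J$ loops at hub $i-1$. Finally, $J$ further loops at hub $0$ carry $h_0>1/2$, which we assign to scale $1$. Every point depends only on the labels of the endpoints of its edge, as required.

There are $O(\ell^5LJ)$ variables and $O(LJ^2)$ edges. Since $LJ\le2c_1d/\ell^5$, these numbers are at most $d$ and $d^2$ when $c_1$ is small. Unused coordinates of the points are set to zero.

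\paragraph{Normalization.}
The coordinates of $w$ are $w_0$, the blocks $\bar Ky_i$ for hubs, and $K\omega_s$ and $Ky_a$ for strands and internal vertices of scale $K$. This rescaling does not affect the sign of $h_L$. Multiply each inequality of scale $K$ by $K/5$. In these coordinates, its coefficient vector has squared norm at most $18/25$, the largest bound coming from \eqref{eq:avg}. So all points lie in the unit ball, and Lemma \ref{lem:key} applies.

\paragraph{Proof of (i).}
Define $w^\circ$ as follows. Set $w_0=1$. Set $\omega_s=1$ on the strands selected by the planted labels. At the hubs and at the internal vertices of those strands, let $y_a$ be the planted sign vector. Set all other variables to zero.

By \eqref{eq:hoeffding}, \eqref{eq:J} and a union bound, the following statements hold at $w^\circ$ with probability at least $0.99$.
\begin{itemize}
\item Every internal vertex of a decoy has $|h_a|\le1/(4\ell)$.
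\item Every hub of a decoy has $|h_i|\le1/(4\ell\bar K)$.
\item At each scale $K$, every hub of a decoy selects the same strand as the corresponding planted hub in at most a fraction $2/K$ of the rows.
\end{itemize}
For the last statement, the number of agreeing rows is binomial with mean $J/K^2\ge64\ell^3$. It exceeds twice its mean with probability at most $\exp(-64\ell^3/3)$.

We claim that every inequality of scale $K$ then holds with slack at least $1/(2\ell K)$.

\emph{Planted edges.} All hubs have height $1$, and all selected strands have $\omega_s=1$. This settles the loops. On a selected strand, $\omega_s-h_a=0$ at every vertex. On any other strand, this difference is $0$ at internal vertices and $-1$ at the final hub, and the first edge carries $e_0$. So \eqref{eq:edge} has slack at least $1/(\ell K)$.

\emph{Decoy loops.} The left side of \eqref{eq:row} is nonnegative, the left side of \eqref{eq:avg} is at most $2/K$, and $|h_{i-1}|\le1/K$. Both inequalities have slack at least $1/K$. No decoy contains a loop at hub $0$.

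\emph{Decoy strand edges.} Suppose that $\omega_s=1$. Both heights are at most $1/(4\ell)$ in absolute value, and $(1+\frac1\ell)(1-\frac1{4\ell})\ge1+\frac1{4\ell}$. So the slack in \eqref{eq:edge} is at least $1/(\ell K)$. Suppose instead that $\omega_s=0$. Then the internal blocks of the strand vanish, so their heights are exactly $0$. At most one endpoint is a hub, and it reduces the slack by at most $2/(4\ell\bar K)$. This proves the claim.

After normalization, $\ip{w^\circ}x\ge1/(10\ell)$ on the support of $\Dc$. Each link has $J/K$ selected strands of scale $K$, and each of them contributes $2\ell K^2$ to $\|w^\circ\|^2$. Hence
\[
\|w^\circ\|^2=1+(L+1)\bar K^2+L\sum_K2\ell JK=O(\ell JT^2).
\]
The margin is therefore $\Omega\big((\ell^3JT^2)^{-1/2}\big)$. Since $J\le c_1/(\gamma^2T^2\ell^5)$, it is at least $\gamma$ when $c_1$ is small.

\paragraph{Proof of (ii).}
From here on, all labels are the planted ones. Let $w_0=1$ and $h_L\le0$. If a loop is violated, then so are $J$ edges. Assume therefore that all loops hold. The drops $\Delta_i=h_{i-1}-h_i$ then sum to more than $1/2$.

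Fix a link $i$ and a scale $K$. By \eqref{eq:row}, the numbers $\omega_{s(r)}-h_{i-1}+2/K$ are positive. By \eqref{eq:avg}, their average is less than $6/K$. By Markov's inequality, at least $J/(2K)$ of the selected strands satisfy
\[
\omega_s-h_{i-1}<\frac{10}K .
\]
Suppose that one of these strands has no violated edge. Inequality \eqref{eq:edge} can be written as
\[
\omega_s-h_{a'}+\frac1K<\Big(1+\frac1\ell\Big)\Big(\omega_s-h_a+\frac1K\Big).
\]
Applying it along the $2\ell$ edges gives $\omega_s-h_i<\exp(2)\cdot11/K<82/K$. Together with \eqref{eq:row}, this gives $\Delta_i<84/K$. We have shown that
\begin{equation}\label{eq:drop}
\Delta_i\ge\frac{100}K\quad\Longrightarrow\quad\text{at least $\frac J{2K}$ edges of link $i$ are violated.}
\end{equation}

The links with $\Delta_i<100/\bar K$ contribute at most $100L/\bar K\le1/4$ to the total drop. The other links therefore contribute at least $1/4$. For each of them, apply \eqref{eq:drop} with the smallest scale $K$ such that $\Delta_i\ge100/K$. Either $K=1$ or $\Delta_i<200/K$. So the link has at least $\frac J2\min\{1,\Delta_i/200\}$ violated edges. Summing over these links gives at least $J/1600$ violations.

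Thus \eqref{eq:reduce} holds with $J'=J/1600$. Since $J\ge c_1\Lambda/(2\ell^5)$, the theorem follows. \qed

\section{Proofs for Sections \ref{sec:alg} and \ref{sec:minimax}}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:relay}}

The online learner keeps a list of rounded examples. It predicts with the centroid $w$ of
\[
V=\{z:\ \|z\|\le1,\ \ip z{\tilde x}\ge0\text{ for all listed }\tilde x\}.
\]
After a mistake on $x$, it rounds every coordinate of $x$ to a grid of mesh $\gamma/(4\sqrt d)$, in a direction that does not increase the inner product with $w$. It adds the result $\tilde x$ to the list. Thus $\|\tilde x-x\|\le\gamma/4$ and $\ip w{\tilde x}\le0$.

Since $\ip{w^\star}{\tilde x}\ge3\gamma/4$ and $\|\tilde x\|\le5/4$, the set $V$ always contains the ball of radius $\gamma/4$ around $w^\star/2$. By Proposition \ref{prop:aux}(a), each mistake multiplies its volume by at most $1-1/e$. So there are at most $3d\log(4/\gamma)$ mistakes, and the list fits in one message.

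Choose a subtree with $k=\min\{N,\lfloor T/2\rfloor+1\}$ agents that contains the output agent. A depth-first tour from that agent returns within $T$ rounds. The list travels along the tour, and each agent feeds its examples to the learner at its first visit. Shared randomness picks $j$ uniformly from $\{1,\dots,km\}$. The token records the length of the list just before example $j$, and the output is the centroid at that moment. This centroid is independent of example $j$, so its expected error equals the expected fraction of mistakes. That fraction is at most $3d\log(4/\gamma)/(km)$, and $k\ge\min\{T,N\}/2$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

The next lemma uses the perceptron covering argument of \cite{Zhang}.

\begin{lemma}\label{lem:cover}
Fix $\rho,\sigma>0$ and maps $\phi_1,\dots,\phi_Q$ from the support of $\Dc$ to the unit ball of a Euclidean space. Put $f_{\mathbf z}(x)=\min_t\ip{\mathbf z}{\phi_t(x)}$. With probability at least $1-1/n$, the following holds for all $\mathbf z$ with $\|\mathbf z\|\le\rho$. If $f_{\mathbf z}\ge2$ on the examples of agent $v$, then $f_{\mathbf z}\le2-\sigma$ on at most $\eps n$ of the pooled examples, where
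\[
\eps=\frac{(9\rho^2/\sigma^2+1)\log(2Qn+1)}m .
\]
\end{lemma}

\begin{proof}
List the pooled examples in random order as $x_1,\dots,x_n$, and condition on this list. The examples of $v$ occupy a uniformly random set of $m$ positions.

Given $\mathbf z$, start from $\tilde{\mathbf z}=0$. While some $|\ip{\mathbf z-\tilde{\mathbf z}}{\phi_t(x_j)}|$ exceeds $\sigma/3$, add $\pm\frac\sigma3\phi_t(x_j)$ to $\tilde{\mathbf z}$, with the sign of that inner product. Each step reduces $\|\mathbf z-\tilde{\mathbf z}\|^2$ by at least $\sigma^2/9$. The process thus ends at one of at most $(2Qn+1)^{9\rho^2/\sigma^2}$ vectors, and then $|f_{\mathbf z}-f_{\tilde{\mathbf z}}|\le\sigma/3$ on all pooled examples.

If $\mathbf z$ violates the claim, then $\{j:f_{\tilde{\mathbf z}}(x_j)<2-\sigma/2\}$ has more than $\eps n$ elements and contains no position of $v$. For a fixed $\tilde{\mathbf z}$, this has probability at most $\exp(-\eps m)$. A union bound completes the proof.
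\end{proof}

Let $R=4/\gamma$. The vector $Rw^\star$ is always feasible in step 1, so $\|z_t\|\le R$. It follows that $\ip{z_t}x\ge2$ whenever $\tilde x\in Z$, and in particular on the examples of $v$. The $Q-1$ exchanges take at most $2D$ rounds each, and $s$ rounded examples fit in one message.

\paragraph{Each example is violated at most once.}
A reported example has $\ip{z_t}x\le3/2$. Apply Lemma \ref{lem:cover} with the single map $\phi(x)=x$, with $\rho=R$ and with $\sigma=1/2$. With probability at least $1-1/n$, no step produces more than $s$ reports, so none is lost. An example with $\ip{z_t}x\le1$ and $t<Q$ is then added to $Z$, and all later iterates give it margin at least $2$. Hence each pooled example has $\ip{z_t}x\le1$ for at most one $t$. Consequently,
\begin{equation}\label{eq:once}
\min_t\ip{z_t}x>2-\frac Q2\quad\Longrightarrow\quad\ip wx\ge\frac{(Q-1)+(2-Q/2)}Q>\frac12 .
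\end{equation}

\paragraph{Large violations are rare.}
Put $z_0=0$. The feasible sets are convex and decreasing, so
\[
\|z_{t'}-z_t\|^2\le\|z_{t'}\|^2-\|z_t\|^2\qquad\text{for }t\le t'.
\]
Let $\kappa=\lfloor\log_2Q\rfloor+1$. For a dyadic interval $I\subseteq\{1,\dots,Q\}$, put $\delta_I=z_{\max I}-z_{\min I-1}$. For each of the $\kappa$ possible lengths, the numbers $\|\delta_I\|^2$ sum to at most $R^2$. So the concatenation $\mathbf z=\sqrt\kappa\,(\delta_I)_I$ has norm at most $\kappa R$.

The set $\{1,\dots,t\}$ is a disjoint union of at most $\kappa$ dyadic intervals. Let $\phi_t(x)$ equal $x/\sqrt\kappa$ in the blocks of those intervals and zero elsewhere. Then $\|\phi_t(x)\|\le1$ and $\ip{\mathbf z}{\phi_t(x)}=\ip{z_t}x$.

If $Q/2>R+2$, the premise of \eqref{eq:once} always holds. Otherwise, apply Lemma \ref{lem:cover} with $\rho=\kappa R$ and $\sigma=Q/2$. In both cases, with probability at least $1-1/n$, the premise fails on at most a fraction
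\[
O\Big(\frac{\log^3(2n/\gamma)}{\gamma^2Q^2m}\Big)
\]
of the pooled examples. On all the others, $w/\|w\|$ has margin greater than $\gamma/8$. The theorem now follows from Proposition \ref{prop:aux}(b) and $Q\ge T/(2D)$. The three failure events add at most $3/n$ to the expected error. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Theorem \ref{thm:main} and Proposition \ref{prop:aux}(c) give the lower bound in (b) on every network. If $\gamma\le1/\sqrt{dT}$, that expression equals $d/(Nm)+d/(mT)$. Proposition \ref{prop:relay} matches it on every connected network, which proves (a) and this case of (b). Otherwise $\Lambda=1/(\gamma T)^2$, and Theorem \ref{thm:alg} gives the upper bound in (b). \qed

\section{Auxiliary Results}\label{app:aux}

\begin{proposition}[Known results]\label{prop:aux}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Grunbaum} A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.
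\item[(b)] \cite{BBL,McAllester} Fix $\theta\in(0,1]$ and draw $n$ i.i.d.\ examples in the unit ball of $\R^d$. Let $\hat\err_\theta(w)$ be the fraction of them with $\ip wx\le\theta$. With probability at least $1-1/n$, every unit vector $w$ satisfies
\[
\err(w)\le C\Big(\hat\err_\theta(w)+\frac{\min\{d,\theta^{-2}\}\log^2(2n)}n\Big).
\]
\item[(c)] \cite{EHKV} Let $k=\min\{d,\lfloor\gamma^{-2}\rfloor\}$, and suppose that $2\le k\le n$. Every learner with $n$ examples has expected error at least $ck/n$ on some distribution with margin $\gamma$.
\end{enumerate}
\end{proposition}

Part (b) combines the relative-deviation VC bound with the PAC-Bayesian margin bound. Part (c) is the VC lower bound applied to $k$ orthonormal feature vectors, which are shattered with margin $k^{-1/2}\ge\gamma$.

\end{document}
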